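# Near-Optimal Fitting of Contiguous Tracks with Size-Independent Extra Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structure from motion, each column of the measurement matrix is typically observed on a contiguous range of rows. Block methods impose low rank on fully observed submatrices and then join the local solutions. We show that this strategy admits a worst-case guarantee on every such pattern, with no assumption on the data.

Our main contribution is a rounding procedure for a convex relaxation over the null spaces of the blocks. It returns a matrix whose rank is polynomial in $r$ and $1/\varepsilon$ and independent of the size of the matrix. Its squared error on the observed entries is at most $1+\varepsilon$ times that of the best rank $r$ fit, plus an arbitrarily small additive term. The method solves one semidefinite program and then uses polynomially many operations in exact real arithmetic. We also show that the underlying local-to-global principle fails on general chordal bipartite patterns. There, all observed blocks of an $n\times n$ matrix can have rank at most two while every accurate fit needs rank of order at least $n^{1/4}/\sqrt{\log n}$.

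## 1 Missing Data and Block Relaxations

Let $M$ be an $m\times n$ measurement matrix and $W$ the binary matrix that marks its observed entries. Many reconstruction problems in vision take the form

$$\mathrm{OPT}_r=\inf_{\operatorname{rank}(X)\le r}\|W\odot(X-M)\|_F^2. \tag{1}$$

For general $W$ this is NP-hard already when $r=1$ [10], and there are conditional hardness results even if the output may have a larger rank [12]. The standard guarantees for the nuclear norm require incoherent data and a pattern that is random [6] or has a large spectral gap [4].

Tracking produces a different kind of pattern. A point is detected, followed for some frames, and lost. We call $W$ a **track pattern** if each column $j$ is observed on an interval $I_j$ of consecutive rows. The intervals may have any lengths and overlap in any way, so band patterns and Young patterns are special cases.

Larsson, Olsson, Bylow and Kahl [14] treat structured patterns by applying a convex relaxation to overlapping, fully observed blocks. They join the block solutions under a rank condition on the overlaps, and leave the selection of blocks as an open problem. Their work raises a basic question: how much is lost by looking only at blocks, and must the loss grow with the length of the sequence? For track patterns we show that it need not grow.

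**Theorem 1.** *Let $W$ be a track pattern, $M$ arbitrary, $r\ge1$ an integer and $0<\varepsilon,\theta\le1$. One can compute a matrix $X$ of rank $O(r^{36}\varepsilon^{-8})$ such that*

$$\|W\odot(X-M)\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}_r+\theta\|W\odot M\|_F^2. \tag{2}$$

*The constant in the rank bound is absolute. The algorithm solves one semidefinite program of polynomial size to additive accuracy $\frac\theta4\|W\odot M\|_F^2$. It then performs $\mathrm{poly}(m,n,r,1/\varepsilon)$ exact arithmetic operations and eigendecompositions.*

The parameter $\theta$ does not affect the rank bound, and it enters the running time only through $\log(1/\theta)$. It cannot be removed. For the identity matrix observed on and below the diagonal, $X_{ij}=\delta^{i-j}$ with $\delta\to0$ shows that $\mathrm{OPT}_1=0$, yet every exact completion has full rank.

Track patterns are chordal bipartite, meaning that the bipartite graph of observed entries has no induced cycle of length six or more. This class is central in exact completion [2,8], so one might expect blocks to suffice throughout it. They do not.

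**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large square number $n$, there are an $n\times n$ chordal bipartite pattern and binary data with the following properties. Every fully observed submatrix has rank at most two, and $\mathrm{OPT}_k\ge n/100$ for all $k\le c\,n^{1/4}/\sqrt{\log n}$.*

The closest earlier algorithmic result is by Musco, Musco and Woodruff [15]. For masks of low communication complexity they obtain additive error $\varepsilon\|M\|_F^2$, with rank $r\cdot\mathrm{poly}(\log n/\varepsilon)$ in the case of $n\times n$ Young patterns. Such an error can greatly exceed $\mathrm{OPT}_r$ when the noise is small. The algorithms of [19] give relative error at rank exactly $r$, but their running time is exponential in the rank of $W$, which is unbounded for tracks. Young patterns have been treated in spectral-type norms [1,9], and the relaxation in [7] is exact for sufficiently small noise under regularity assumptions. We know of no published polynomial-time relative-error guarantee for all track patterns with a size-independent rank.

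Several ingredients are borrowed. Combining null spaces of blocks goes back to Jacobs [13], and relaxing projection matrices is standard [3,16]. Nested negative subspaces of indefinite forms appear in Hankel norm approximation [9], and widely separated scales are the usual tool for border rank [5]. The counting in Theorem 2 is in the spirit of [18].

The main new ingredient is the selection of blocks. A fixed dyadic subdivision cuts a track into a logarithmic number of pieces. We instead read a bounded number of subdivisions off the relaxed solution, each of which halves a measure of what remains to be fitted.

**Notation.** Intervals are nonempty sets of consecutive rows. We write $\mathbb R^J$ for the vectors in $\mathbb R^m$ supported in $J$, and $x_J$ for $x$ with its entries outside $J$ set to zero. For a subspace $U\subseteq\mathbb R^m$, let

$$U_J=\{u_J:u\in U\},\qquad N_U(J)=\mathbb R^J\cap U^\perp.$$

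These are orthogonal complements in $\mathbb R^J$. The Euclidean norm is $|x|$, and eigenvalues and traces of quadratic forms refer to this norm. The $j$th column of $W\odot M$ is $M_j\in\mathbb R^{I_j}$.

## 2 The Convex Relaxation

In this section we define the relaxation and reduce Theorem 1 to a statement that does not involve the data.

We use one symmetric operator $Q_J$ on $\mathbb R^J$ for each interval $J$. The family is **admissible** if

$$0\preceq Q_J\preceq\mathrm{Id},\qquad \operatorname{tr}(\mathrm{Id}-Q_J)\le r,\qquad Q_{J\cup J'}\succeq Q_J\oplus Q_{J'}, \tag{3}$$

where the last condition applies to disjoint adjacent intervals. The relaxation is

$$\min_{Q\text{ admissible}}\ \sum_j M_j^TQ_{I_j}M_j. \tag{4}$$

Its value is at most $\mathrm{OPT}_r$. Indeed, let $X$ have column space $U$ of dimension at most $r$, and let $Q_J$ project onto $N_U(J)$. This family is admissible because $N_U(J)\oplus N_U(J')\subseteq N_U(J\cup J')$. The $j$th term of (4) is then $\operatorname{dist}(M_j,U_{I_j})^2$, which is at most the squared error of $X$ in column $j$.

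Sections 3–5 prove the following converse.

**Theorem 3.** *Let $Q$ be admissible with every $Q_J$ positive definite, and let $0<\varepsilon\le1$. There is a subspace $S\subseteq\mathbb R^m$ of dimension $O(r^{36}\varepsilon^{-8})$ such that*

$$\operatorname{dist}(x,S_I)^2\le(1+\varepsilon)\,x^TQ_Ix \tag{5}$$

*for every interval $I$ and every $x\in\mathbb R^I$. It can be computed with $\mathrm{poly}(m,r,1/\varepsilon)$ exact arithmetic operations and eigendecompositions.*

*Proof of Theorem 1.* The feasible set of (4) is bounded. The family $Q_J=(1-\frac1{2|J|})\mathrm{Id}$ satisfies all its constraints with margin at least $1/(2m^2)$. The ellipsoid method [11] therefore finds a feasible point of the stated accuracy in time polynomial in the input size and $\log(1/\theta)$.

Replace each $Q_J$ by $(1-\frac\theta4)Q_J+\frac\theta4\mathrm{Id}$. The new family is admissible and positive definite, with objective value at most $\mathrm{OPT}_r+\frac\theta2\|W\odot M\|_F^2$. Compute $S$ by Theorem 3, and let column $j$ of $X$ be a least squares fit to $M_j$ on $I_j$ by an element of $S$. Summing (5) over the columns gives (2). □

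We also obtain a gluing statement that, unlike Lemma 1 of [14], needs no condition on the overlaps. It is the principle that fails in Theorem 2.

**Corollary 1.** *If every fully observed submatrix on a track pattern has rank at most $r$, then $\mathrm{OPT}_k=0$ for some $k=O(r^{36})$.*

*Proof.* Let $Q_J$ project onto the vectors in $\mathbb R^J$ orthogonal to every $M_j$ with $I_j\supseteq J$. This family is admissible and has objective value zero. Argue as above with $\varepsilon=1$, and let $\theta\to0$. □

For the proof of Theorem 3 we use the nonnegative quadratic forms

$$\ell_J(y)=y^T(Q_J^{-1}-\mathrm{Id})y,\qquad y\in\mathbb R^J.$$

If $J_1,\dots,J_t$ are disjoint subintervals of $J$ and $y_i\in\mathbb R^{J_i}$, then

$$\ell_J\Big(\sum_i y_i\Big)\le\sum_i\ell_{J_i}(y_i). \tag{6}$$

To see this, complete the $J_i$ to a partition of $J$, iterate the last constraint in (3), and invert. In particular, $\ell_J(y)$ can only decrease when $J$ grows. The trace constraint says that the eigenvalues $\lambda_i$ of $\ell_J$ satisfy

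$$\sum_i\frac{\lambda_i}{1+\lambda_i}\le r. \tag{7}$$

Our aim is to make $\ell_I$ small on the vectors orthogonal to the fitted space.

## 3 Trees of Blocks

Next we describe what a single subdivision of the rows can achieve.

A **tree** $T$ consists of intervals called **cells**, starting from $[1,m]$. Each cell $[l,h]$ has a **pivot** $p\in[l,h]$. Its left and right children are $[l,p-1]$ and $[p+1,h]$, when these are nonempty. The depth of a row is the depth of the cell whose pivot it is.

Given an interval $J$, let $p$ be the pivot of the smallest cell containing $J$. Then $p\in J$, and all other rows of $J$ have greater depth. The **cut** of $J$ by $T$ has the three parts

$$J^-=\{t\in J:t<p\},\qquad\{p\},\qquad J^+=\{t\in J:t>p\}.$$

When nonempty, $J^+$ is an initial segment of a right child, and $J^-$ is a final segment of a left child.

### 3.1 Fitting the Cells

One subspace handles all the cells of a tree, whatever its depth.

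**Lemma 1.** *For a tree $T$ and $0<\eta\le1$, one can compute a subspace $U^T$ of dimension at most $2r/\eta$ such that $\ell_C(y)\le\eta|y|^2$ for every cell $C$ and every $y\in N_{U^T}(C)$.*

*Proof.* Put $k=\lfloor2r/\eta\rfloor$ and $f_C(y)=\ell_C(y)-\eta|y|^2$. By (7), $f_C$ has at most $k$ nonnegative eigenvalues. Working up from the leaves, we construct $N_C\subseteq\mathbb R^C$ of codimension $\min(k,|C|)$ such that $f_C$ is negative definite on $N_C$, and $N_C\cap\mathbb R^{C'}=N_{C'}$ for each child $C'$.

Let $N_0$ be the direct sum of the children's spaces. Its codimension is at least $\min(k,|C|)$, and $f_C$ is negative definite on it by (6). By Sylvester's law of inertia, we can extend $N_0$ to a negative definite subspace $N_C$ of the required codimension, using vectors from its $f_C$-orthogonal complement.

In $\mathbb R^C/N_0$, the image of $\mathbb R^{C'}$ has dimension $\min(k,|C'|)$, which is at most the codimension of $N_C/N_0$. A small perturbation of $N_C/N_0$ therefore makes its intersection with each such image trivial, while preserving negative definiteness. To find one, treat the children in turn and move a basis a short distance towards a basis of a transversal subspace. Each transversality condition fails at no more than $m$ points of this segment, since it is certified by a nonzero minor of degree at most $m$.

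Finally, let $U^T=N_{[1,m]}^\perp$. Then $N_{U^T}(C)=N_C$ for every cell. □

### 3.2 Cutting the Tracks

Tripling the dimension lets every track use separate coefficients on the three parts of its cut.

**Lemma 2.** *Given a tree $T$, a subspace $V$ and $0<\zeta\le1$, one can compute $V'\supseteq V$ with $\dim V'\le3\dim V$ and the following property. If $E$ is a part of the cut of any interval $J$, then every $x\in V_E$ satisfies $\operatorname{dist}(x,V'_J)\le\zeta|x|$.*

*Proof.* Choose $\Gamma\ge1$ such that, for every interval $E$, each $x\in V_E$ equals $v_E$ for some $v\in V$ with $|v|\le\Gamma|x|$. Such a constant is obtained from the nonzero singular values of the row submatrices of an orthonormal basis of $V$. Put $\delta=\zeta/(2m\Gamma)$ and

$$g(t)=\sum_{s<t}\delta^{\operatorname{depth}(s)},\qquad g'(t)=\sum_{s\le t}\delta^{\operatorname{depth}(s)}.$$

Let $V'=V+g\odot V+g'\odot V$.

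Suppose that $J=[a,b]$ is cut at $p$. On $J$, the functions

$$\delta^{-\operatorname{depth}(p)}(g-g(a))\qquad\text{and}\qquad\delta^{-\operatorname{depth}(p)}(g'-g(a))$$

differ from the indicators of $t>p$ and $t\ge p$ by at most $m\delta$. Hence some $f\in\operatorname{span}\{\mathbf 1,g,g'\}$ is within $2m\delta$ of the indicator of $E$ throughout $J$. Then $f\odot v\in V'$ and $|(f\odot v)_J-x|\le2m\delta|v|\le\zeta|x|$. □

## 4 Selecting the Blocks

In this section we choose the trees. What is left of a track after some cuts lies inside a longer observed interval, and the form of that longer interval is smaller. We need to keep a record of this gain.

Adjoin a symbol $\infty$ that contains every interval, and set $\ell_\infty=0$. A **hull map** $\phi$ is an inclusion-preserving map on the intervals and $\infty$ with $\phi(J)\supseteq J$. Compositions of hull maps are hull maps.

A **state** is a pair $(\phi,U)$ of a hull map and a subspace. Its **residual form** at $J$ is the restriction of $\ell_{\phi(J)}$ to $N_U(J)$. We use two properties of a state:

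- $\mathsf A(k,K)$: every residual form has at most $k$ eigenvalues above $K$.
- $\mathsf B(\tau)$: every residual form has trace at most $\tau$.

A tree $T$ defines two hull maps. If the smallest right child containing $J$ has parent $[l,h]$, put

$$\psi_T^+(J)=[l,\max J].$$

If the smallest left child containing $J$ has parent $[l,h]$, put

$$\psi_T^-(J)=[\min J,h].$$

When there is no such child, the value is $\infty$. These maps preserve inclusion, since shrinking $J$ either keeps the same child or replaces it by one whose parent lies inside the old child.

Fix $\eta\le1$. The two **successors** of $(\phi,U)$ under $T$ are the states

$$(\phi\circ\psi_T^\pm,\ U+U^T),$$

where $U^T$ is given by Lemma 1.

**Lemma 3.** *(i) For a state with property $\mathsf A(k,K)$, one can compute a tree under which both successors have $\mathsf A(\lfloor k/2\rfloor,8K+2)$.*

*(ii) For a state with property $\mathsf B(\tau)$, one can compute a tree under which both successors have $\mathsf B(\tau/2)$.*

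*Proof.* We choose the pivots from the root down. Consider a cell $[l,h]$. Call a row $s$ of it **right-good** if the following holds for every $b\in[s,h]$.

- In case (i), the form $\ell_{\phi([l,b])}(y)-2\ell_{[s,h]}(y)-8K|y|^2$ has at most $k/2$ positive eigenvalues on $N_U([s,b])$.
- In case (ii), the form $\ell_{\phi([l,b])}$ has trace at most $\tau/2$ on $N_U([s,b])$.

Define **left-good** by reflection, using $\ell_{\phi([a,h])}$, $\ell_{[l,s]}$ and $N_U([a,s])$ for $a\in[l,s]$. Both conditions can be tested by eigendecompositions.

We claim that for any rows $s<s'$ of the cell, $s$ is left-good or $s'$ is right-good. Suppose not, and let $a\le s$ and $b\ge s'$ witness the two failures. On $N_U([a,b])$ consider

$$\alpha=\ell_{\phi([l,b])},\qquad\beta=\ell_{\phi([a,h])},\qquad\gamma=\ell_{\phi([a,b])}.$$

Here $\gamma$ is a residual form, and $\alpha,\beta\le\gamma$ by (6).

In case (ii), $N_U([a,s])$ and $N_U([s',b])$ are orthogonal subspaces of $N_U([a,b])$. The trace of $\gamma$ exceeds $\tau/2$ on each, contradicting $\mathsf B(\tau)$.

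In case (i), write $\gamma(y)=|Gy|^2$. Since $\alpha,\beta\le\gamma$, there are contractions $A,B$ with $\alpha(y)=|AGy|^2$ and $\beta(y)=|BGy|^2$. By $\mathsf A(k,K)$ we can write $G=G_0+G_1$, where $G_0$ has rank at most $k$ and $G_1$ has operator norm at most $\sqrt K$. The form

$$|AG_0y|^2-|BG_0y|^2$$

has rank at most $k$. It therefore has at most $k/2$ positive eigenvalues or at most $k/2$ negative ones. In the first case, on a subspace of codimension at most $k/2$,

$$\sqrt{\alpha(y)}\le|BG_0y|+\sqrt K|y|\le\sqrt{\beta(y)}+2\sqrt K|y|,$$

so that $\alpha(y)\le2\beta(y)+8K|y|^2$. On $N_U([s',b])$ we also have $\beta\le\ell_{[s',h]}$, because $[s',h]\subseteq\phi([a,h])$. This contradicts the choice of $b$. The second case contradicts the choice of $a$ in the same way. The claim follows.

Take as pivot $p$ the first row of the cell that is not left-good, or $p=h$ if there is none. Then $p-1$ is left-good and $p+1$ is right-good, whenever these rows belong to the cell.

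It remains to check the successors. By symmetry consider the sign $+$, and let $J$ be any interval. If $\psi_T^+(J)=\infty$, the new residual form is zero. Otherwise $\psi_T^+(J)=[l,b]$ and $J\subseteq[p+1,b]$, for a cell $[l,h]$ with pivot $p$ and $b\le h$. The new residual form is the restriction of $\ell_{\phi([l,b])}$ to

$$N_{U+U^T}(J)\subseteq N_U([p+1,b]).$$

Since $p+1$ is right-good, this proves (ii). For (i), use in addition that $\ell_{[p+1,h]}(y)\le|y|^2$ on $N_{U+U^T}(J)$, by Lemma 1. □

We now apply the lemma recursively to both successors. The initial state is $(\mathrm{id},\operatorname{span}\{\mathbf 1\})$, which has $\mathsf A(2r,1)$ by (7).

First use part (i) for $D_1=\lfloor\log_2(2r)\rfloor+1$ levels. Each level multiplies $K+1$ by at most $8$, so all resulting states have $\mathsf A(0,K)$ with

$$K+1\le2\cdot8^{D_1}\le128r^3.$$

Let $\lambda_i$ be the $i$th largest eigenvalue of $\ell_J$. By (6) and the minimax principle, the $i$th largest eigenvalue of a residual form at $J$ is now at most

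$$\min(K,\lambda_i)\le(K+1)\frac{\lambda_i}{1+\lambda_i}.$$

Thus these states have $\mathsf B(128r^4)$, by (7).

Then use part (ii) for $D_2=\lceil\log_2(512r^4/\varepsilon)\rceil$ levels. The total depth $D=D_1+D_2$ does not depend on $\eta$, and we choose $\eta$ in terms of it:

$$2^D\le4096\,r^5/\varepsilon,\qquad\eta=\varepsilon/2^{D+2}. \tag{8}$$

We obtain $2^D-1$ trees, and one final state $(\phi^\sigma,U^\sigma)$ for each word $\sigma\in\{-,+\}^D$. Every final state has $\mathsf B(\varepsilon/4)$. If $T_1,\dots,T_D$ are the trees met along $\sigma$, then

$$\phi^\sigma=\psi_{T_1}^{\sigma_1}\circ\cdots\circ\psi_{T_D}^{\sigma_D},\qquad U^\sigma=\operatorname{span}\{\mathbf 1\}+U^{T_1}+\cdots+U^{T_D}. \tag{9}$$

## 5 Constructing the Full Subspace

We now prove Theorem 3. We partition an arbitrary interval $I$, bound the error of a piecewise fit, and then realize all the piecewise fits in one subspace.

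### 5.1 Partitioning a Track

Each of the last $D_2$ levels halves the trace but doubles the number of states, so adding up the traces would gain nothing. We avoid this loss by arranging that the pieces left to the final states have disjoint hulls.

Fix a word $\sigma$ with trees $T_1,\dots,T_D$. Make the following $3D$ cuts, stopping if the retained part becomes empty.

1. **Splitting.** Start with $P_0=I$. For $i=1,\dots,D$, cut $P_{i-1}$ by $T_i$ and keep the part $P_i$ of sign $\sigma_i$.
2. **Trimming.** Start with $J_0=P_D$. For $i=1,\dots,D$, cut $J_{i-1}$ by $T_i$ and keep the part of sign $\sigma_i$. Cut that part by $T_i$ again, and keep its part $J_i$ of sign $\sigma_i$.

The tree $T_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$. Hence the intervals $P_D$ of the different words, together with the pivots removed in splitting, partition $I$. Trimming divides each $P_D$ into pivots, discarded **side pieces**, and a possibly empty **core** $J_D$.

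**Lemma 4.** *Each side piece discarded by $T_i$ lies in a cell of $T_i$ that is contained in $I$. Each nonempty core satisfies $\phi^\sigma(J_D)\subseteq P_D$.*

*Proof.* Consider step $i$, and assume by symmetry that $\sigma_i=+$. Then $P_i$ is an initial segment of a cell $C$ of $T_i$. A side piece discarded at this step is $J^-$ for some interval $J\subseteq P_i$. Let $[l,h]$ be the smallest cell containing $J$, and $p$ its pivot. We have $[l,h]\subseteq C$ and $p\in P_i$. The cell $[l,p-1]$ therefore lies in $P_i$, and it contains $J^-$. This proves the first assertion.

Next, $J_{i-1}^+$ is an initial segment of a cell, so the smallest cell containing it starts at $\min J_{i-1}^+$. The interval $J_i$ lies in the right child of that smallest cell. It follows that

$$\psi_{T_i}^+(J_i)\subseteq[\min J_{i-1}^+,\max J_i]\subseteq J_{i-1}.$$

Applying these inclusions for $i=D,\dots,1$ in (9) gives $\phi^\sigma(J_D)\subseteq J_0=P_D$. □

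### 5.2 The Error of the Piecewise Fit

Assign to each piece $E$ of the partition a word $\sigma(E)$ that produces it, and define

$$F^I=\bigoplus_E\,(U^{\sigma(E)})_E\subseteq\mathbb R^I.$$

**Lemma 5.** *Every $x\in\mathbb R^I$ satisfies $\operatorname{dist}(x,F^I)^2\le(1+\varepsilon/2)\,x^TQ_Ix$.*

*Proof.* Let $y$ be the component of $x$ orthogonal to $F^I$. Then $y_E\perp U^{\sigma(E)}$ for every piece $E$. In particular $y$ vanishes on the pivots, since $\mathbf 1\in U^\sigma$. Write

$$y=y^{\mathrm{core}}+\sum_Ty^{(T)},$$

where $y^{\mathrm{core}}$ is the restriction of $y$ to the cores, and $y^{(T)}$ is its restriction to the side pieces discarded by $T$. The sum runs over the $2^D-1$ trees, and all terms have disjoint supports.

By Lemma 4, the hulls of the cores are disjoint subintervals of $I$. Property $\mathsf B(\varepsilon/4)$ and (6) give

$$\ell_I(y^{\mathrm{core}})\le\tfrac\varepsilon4|y^{\mathrm{core}}|^2.$$

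For a fixed $T$, the maximal cells contained in $I$ are disjoint. Each side piece of $T$ lies in one of them, again by Lemma 4. The restriction of $y^{(T)}$ to such a cell is thus a sum of vectors orthogonal to $U^T$. Lemma 1 and (6) give

$$\ell_I(y^{(T)})\le\eta|y^{(T)}|^2.$$

The triangle inequality for $\sqrt{\ell_I}$, followed by Cauchy–Schwarz, now yields

$$\ell_I(y)\le\left(\tfrac\varepsilon4+2^D\eta\right)|y|^2=\tfrac\varepsilon2|y|^2.$$

Consequently

$$|y|^4=(y^Tx)^2\le(y^TQ_I^{-1}y)(x^TQ_Ix)\le(1+\tfrac\varepsilon2)|y|^2\,x^TQ_Ix.\qquad\square$$

### 5.3 One Subspace for All Tracks

*Proof of Theorem 3.* Let $\mu>0$ be the smallest eigenvalue of any $Q_J$, and put

$$\zeta=\frac{\varepsilon\sqrt\mu}{24D\sqrt m}.$$

For a word $\sigma$, the sequence of $3D$ trees used in Section 5.1 does not depend on $I$. Set $V^{\sigma,3D}=U^\sigma$. For $t=3D,\dots,1$, obtain $V^{\sigma,t-1}$ from $V^{\sigma,t}$ by Lemma 2, using the tree of the $t$th cut. Define

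$$S=\sum_\sigma V^{\sigma,0}.$$

By (8) and (9),

$$\dim S\le2^D3^{3D}\left(1+\frac{2rD}\eta\right)=O\!\left(\frac{rD\,108^D}{\varepsilon}\right)=O\!\left(\frac{r\,2^{7D}}\varepsilon\right)=O(r^{36}\varepsilon^{-8}).$$

The construction calls Lemmas 1–3 a total of $O(D2^D)$ times. Each call takes polynomially many operations in $m$.

Fix $I$ and a piece $E$ produced by the $t$th cut of $\sigma=\sigma(E)$. Let $I=E_0\supseteq\cdots\supseteq E_{t-1}$ be the intervals cut along the way. Take

$$z\in(U^\sigma)_E\subseteq(V^{\sigma,t})_E,$$

and project it successively onto $(V^{\sigma,t-1})_{E_{t-1}},\dots,(V^{\sigma,0})_{E_0}$. Projections do not increase the norm, so by Lemma 2 each step moves the vector by at most $\zeta|z|$. Hence $\operatorname{dist}(z,S_I)\le3D\zeta|z|$. There are at most $m$ pieces and they are disjoint, so every $z\in F^I$ satisfies

$$\operatorname{dist}(z,S_I)\le3D\sqrt m\,\zeta|z|=\tfrac\varepsilon8\sqrt\mu\,|z|.$$

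Apply this to the projection of $x$ onto $F^I$. Using Lemma 5 and $\mu|x|^2\le x^TQ_Ix$, we get

$$\operatorname{dist}(x,S_I)^2\le\left(\sqrt{1+\tfrac\varepsilon2}+\tfrac\varepsilon8\right)^2x^TQ_Ix\le(1+\varepsilon)\,x^TQ_Ix.\qquad\square$$

## 6 Chordal Patterns

In this section we prove Theorem 2. We use the following form of Warren's bound [17,20]. For $L\ge N$, any $L$ real polynomials of degree at most $d$ in $N$ variables take at most $(C_0dL/N)^N$ sign vectors in $\{-,0,+\}^L$, where $C_0$ is an absolute constant.

*Proof of Theorem 2.* Let $n=q^2$, and index both rows and columns by $\{1,\dots,q\}^2$. The entry in row $(v,s)$ and column $(w,t)$ is observed when

$$v=w\quad\text{or}\quad s\ge t. \tag{10}$$

**The pattern is chordal bipartite.** Suppose there is an induced cycle of length at least six. Take a row on it with largest second coordinate, and a column $(w,t)$ on it that is not adjacent to this row. Then $t$ exceeds the second coordinate of every row on the cycle. Both neighbors of $(w,t)$ on the cycle therefore have first coordinate $w$. By (10) their neighborhoods are nested, which is impossible on such a cycle.

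**The blocks have rank at most two.** For $Z\in\{0,1\}^{q\times q}$, define

$$M_{(v,s),(w,t)}=\begin{cases}1&\text{if }s=t,\ Z_{vs}=1,\ Z_{wt}=0,\\0&\text{otherwise.}\end{cases}$$

The nonzero entries form at most $q$ all-ones rectangles, one for each $s$, on disjoint rows and columns. The rank of a submatrix is the number of these rectangles that it meets.

Suppose a fully observed submatrix meets three of them, at rows $(v_i,s_i)$ and columns $(w_i,s_i)$ with $s_1<s_2<s_3$. By (10), $v_1=w_2$, $v_1=w_3$ and $v_2=w_3$. Thus $v_2=w_2$, contradicting $Z_{v_2s_2}\ne Z_{w_2s_2}$.

**Some $Z$ admits no good fit.** Let $k=\lfloor c\,n^{1/4}/\sqrt{\log n}\rfloor$, which is at least one for large $n$. Suppose that $\mathrm{OPT}_k<q^2/100$. Then there are vectors $a_{vs},b_{wt}\in\mathbb R^k$ whose inner products fit $M$ with squared error less than $q^2/100$. At most $q^2/20$ columns have squared error above $1/5$.

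For a small $\xi>0$, define $2q$ quadratic polynomials on $\mathbb R^k$ by

$$f_v(b)=\xi|b|^2+\sum_{s:\,Z_{vs}=1}(a_{vs}^Tb)^2,\qquad g_s(b)=\sum_{v:\,Z_{vs}=1}(a_{vs}^Tb-1)^2.$$

If $Z_{vs}=1$, then $a_{vs}$ occurs in both sums, and $\min(f_v+g_s)\ge1/2$. If $Z_{vs}=0$, then $(f_v+g_s)(b_{vs})$ is at most $\xi|b_{vs}|^2$ plus the squared error in column $(v,s)$. For small enough $\xi$, the signs of

$$\min_b\,(f_v+g_s)(b)-\tfrac14 \tag{11}$$

therefore give the entries of $Z$, except in at most $q^2/20$ positions.

The quadratic part of $f_v+g_s$ is positive definite. By the Schur complement formula, (11) has the sign of the determinant of the symmetric $(k+1)\times(k+1)$ coefficient matrix of $f_v+g_s-\frac14$. These determinants are $q^2$ fixed polynomials of degree $k+1$ in the coefficients of the $f_v$ and $g_s$. There are at most $6qk^2$ such coefficients. If $c$ is small enough, Warren's bound allows at most

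$$\big(C_0(k+1)q^2\big)^{6qk^2}\le2^{q^2/2}$$

sign vectors. A Hamming ball of radius $q^2/20$ in $\{0,1\}^{q^2}$ has at most $2^{0.3q^2}$ elements. So at most $2^{0.8q^2}$ of the $2^{q^2}$ choices of $Z$ have $\mathrm{OPT}_k<q^2/100$. Any other choice proves the theorem. □

## 7 Conclusions and Future Work

We have shown that a convex relaxation over blocks can be rounded on every pattern of contiguous tracks. The error is within $1+\varepsilon$ of the best rank $r$ error, up to an arbitrarily small additive term, and the rank depends only on $r$ and $\varepsilon$. No incoherence, noise or overlap condition is needed, and the relaxed solution itself determines the blocks used in rounding. On general chordal bipartite patterns, even exactly low rank blocks do not guarantee a fit of bounded rank.

The result is theoretical. The exponents in the rank bound are large and have not been optimized, and we do not know whether rank $O(r/\varepsilon)$ is attainable. Lemma 2 produces ill-conditioned factors, so our running time counts exact operations and not bits. The guarantee concerns the objective (1), and says nothing about the accuracy of the unobserved entries. Tracks that reappear after an occlusion are not covered.
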